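# An elementary proof of the generic primary path theorem for Leontief economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dang, Ye and Zhu introduced an interior-point homotopy for pairing Leontief economies whose nonnegative coefficient matrix has no zero row. Their main theorem states that, for almost every small perturbation, a unique continuously differentiable path joins the known starting point to a non-trivial solution of the equilibrium complementarity system. We prove this without Sard's theorem, transversality, or the decomposition of a regular zero set into paths and loops. The paths for different perturbations are trajectories of one volume-preserving flow in a bounded region. Almost all of them must therefore leave the region, and the only exit is the end of the homotopy. A polynomial identity then shows that almost every path has finite length and is continuously differentiable up to its endpoint.

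## 1 Introduction

An exchange market is in equilibrium when each trader can sell his or her endowment, buy a best affordable bundle, and leave the market cleared. The question of whether suitable prices exist goes back to Walras, and Arrow and Debreu [1] gave general conditions under which they do. Finding the prices is a separate matter, and homotopy methods approach it by tracing a curve from an easy system to the desired one.

In the *pairing* model there are $n$ traders and $n$ goods, and trader $i$ owns the single unit of good $i$. The economy is of Leontief type if trader $i$ values a bundle $x_i$ at

$$\min_{j:\ a_{ij}>0}\ \frac{x_{ij}}{a_{ij}},$$

where $A=(a_{ij})$ is an $n\times n$ matrix. Such economies are rich enough to encode bimatrix games [4]. Our only hypothesis on the data is

**Assumption 1** *$A$ is nonnegative, and each of its rows has a positive entry.*

Dang, Ye and Zhu [5] compute solutions of this model by following a homotopy that depends on a perturbation $\alpha\in R^n$. Their algorithm rests on Theorem 6 of [5]: for almost all sufficiently small $\alpha$, a unique interior "primary path" leads from the starting point to a non-trivial solution of the equilibrium system.

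This paper gives a direct proof of that theorem, for almost all $\alpha$ with $\|\alpha\|_\infty<1/2$. We first solve the homotopy equations for $\alpha$, so that their solution sets become level sets of a single rational map. We then construct the path by solving a differential equation, and use one determinant to show that it approaches the end of the homotopy. Finally, we show that it has an endpoint. The result is stated as Theorem 4.

## 2 The equilibrium system and its homotopy

Write $e$ for the vector of ones, and $U,Y,P$ for the diagonal matrices formed from vectors $u,y,p\in R^n$. With $u$ the utility levels, $y$ the unsold quantities and $p$ the prices, the system to be solved is

$$UAp=p,\qquad Yp=0,\qquad A^Tu+y=e,\qquad u,y,p\ge 0. \tag{1}$$

A solution is *non-trivial* if $p\ne0$, which also forces $u\neq0$. These solutions are the quasi-equilibria of system (3) in [5]. They give equilibria in the strict sense under further conditions, for instance when all entries of $A$ are positive; see [5, 15].

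The homotopy of [5] is

$$H_\alpha(u,y,p,t)=\begin{pmatrix}UAp-tp\\ Yp-(1-t)e\\ A^Tu+y-e-t(1-t)\alpha\end{pmatrix}. \tag{2}$$

Let $H_\alpha^{-1}$ be its zero set in $R^{3n}_+\times[0,1)$. The only point of this set with $t=0$ is $(0,e,e,0)$. At $t=1$, the nonnegative zeros of (2) are the solutions of (1).

**Definition 1** *A primary path is a continuously differentiable curve in $H_\alpha^{-1}$ that begins at $t=0$ and converges to a zero of (2) with $t=1$. Two paths with the same image are regarded as the same.*

## 3 Connection to earlier path arguments

The proof in [5] belongs to the tradition of Hirsch [10], Kellogg, Li and Yorke [11], and Chow, Mallet-Paret and Yorke [3]. It checks the rank of a $3n\times(4n+1)$ Jacobian and applies the parametric form of Sard's theorem. It then invokes the Path Theorem of Garcia and Zangwill [7] to describe the whole zero set, and rules out the wrong ways for one component to end. Among recent treatments of other homotopies, Sun [14] continues analytic branches by the Newton–Puiseux theorem. Attias et al. [2] bound path lengths by covering arguments, under random perturbations of both the map and its derivative.

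Regularity and boundedness alone do not give an endpoint, as the curve $x=\sin(1/(1-t))$ shows, and the manuscript [5] supplies no separate argument for this step. For interior-point paths it is often handled by real algebraic geometry; see, for example, Halická, de Klerk and Roos [8].

Our proof never establishes regularity of the whole zero set (Theorem 5 of [5]). It does not need to, because a nonconstant trajectory cannot pass through a zero of its vector field. Besides elementary calculus and measure theory, we use two textbook facts.

- **(F1)** (See [9, Chapters II and V].) A smooth vector field on an open set $\Omega$ has a unique maximal solution through each point. The solution is a smooth function of the initial point and of time, on an open domain. If its forward lifetime is finite, it eventually stays outside each compact subset of $\Omega$.
- **(F2)** (Inverse function theorem and change of variables [13].) A smooth injective map from an open subset of $R^m$ to $R^m$ with Jacobian determinant $1$ is a volume-preserving diffeomorphism onto an open set.

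The ideas combined here are classical. Solving equilibrium equations for the parameter appears in Debreu [6]. Our vector field is that of the "basic differential equation" in [7]. Bounding a mean exit time by a volume is the principle behind Poincaré recurrence, and Meiss [12] gives the corresponding formula for maps. Theorem 3 begins with the usual counting proof of algebraic dependence. The contribution is to use these ideas in place of the transversality argument.

## 4 Level-set form of the homotopy

For $p>0$, Assumption 1 gives $Ap>0$. Hence the affordable utility levels and the total demand,

$$g_i(p)=\frac{p_i}{(Ap)_i},\qquad d(p)=A^Tg(p),$$

are well defined. They satisfy Walras' law: $p^Td(p)=(Ap)^Tg(p)=e^Tp$.

Every path starts at $p=e$. To separate the starting points, we substitute $p=e-tw$. On the open set

$$\Omega=\{(w,t)\in R^{n+1}:\ t<1,\ p=e-tw>0\}$$

define the smooth rational maps

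$$\Phi(w,t)=\frac{d(p)+P^{-1}(w-e)}{1-t},\qquad \Psi(w,t)=\big(tg(p),\ (1-t)P^{-1}e,\ p,\ t\big).$$

Neither depends on $\alpha$, and at $t=0$ the first is a translation:

$$\Phi(w,0)=w+d(e)-e. \tag{3}$$

Put $B=(-\tfrac12,\tfrac12)^n$ and $M_\alpha=\{(w,t)\in\Omega:\ t\ge0,\ \Phi(w,t)=\alpha\}$. These level sets are copies of the zero sets of the homotopy.

**Theorem 1** *Let $\alpha\in B$.*

*(a) $\Psi$ maps $M_\alpha$ bijectively onto $H_\alpha^{-1}$, and its inverse is given by the smooth formula*

$$w=e-Pd(p)+(1-t)P\alpha. \tag{4}$$

*(b) Both sets are bounded uniformly in $\alpha$, and $e^Tp\ge 2n/3$ on them. For each $c<1$, the set $M_\alpha\cap\{t\le c\}$ is compact.*

**Proof** (a) On $R^{3n}_+\times[0,1)$, the first two blocks of (2) vanish exactly when $p>0$, $u=tg(p)$ and $y=(1-t)P^{-1}e$. The third equation, multiplied by $P$, then reads

$$tPd(p)+(1-t)e=p+t(1-t)P\alpha. \tag{5}$$

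This says that $p=e-tw$ with $w$ as in (4). When $p=e-tw$, equation (4) is a rearrangement of $\Phi(w,t)=\alpha$.

(b) Sum the coordinates of (5), use Walras' law, and divide by $1-t$. The result is $(e+t\alpha)^Tp=n$, so $2n/3\le e^Tp\le 2n$. The vector $Pd(p)$ is nonnegative with coordinate sum $e^Tp$, so (4) bounds $w$. The third block of (2) gives $A^Tu+y\le2e$, which bounds $y$ and, by Assumption 1, also $u$. Finally, $y\le 2e$ gives $p\ge(1-t)e/2$. Thus the bounded set $M_\alpha\cap\{t\le c\}$ has its closure inside $\Omega$, and it is closed by continuity of $\Phi$. ∎

## 5 A volume-preserving flow

Let $F$ be the vector of signed maximal minors of the $n\times(n+1)$ Jacobian $\Phi'$. That is,

$$\xi^TF=\det\begin{pmatrix}\Phi'\\ \xi^T\end{pmatrix}\qquad\text{for all }\xi\in R^{n+1}. \tag{6}$$

Taking $\xi^T$ to be a row of $\Phi'$ shows that $\Phi'F=0$. By (3), the last coordinate of $F$ equals $1$ wherever $t=0$.

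For $\alpha\in B$, let $s\mapsto\phi(\alpha,s)$ be the maximal solution in $\Omega$ of

$$\dot z=F(z),\qquad z(0)=(\alpha+e-d(e),\ 0),$$

where $z=(w,t)$. Let $\tau(\alpha)\in(0,\infty]$ be its forward lifetime, and let $C_\alpha=\{\phi(\alpha,s):0\le s<\tau(\alpha)\}$. Since $\Phi'F=0$, we have

$$\Phi(\phi(\alpha,s))=\alpha. \tag{7}$$

The field $F$ is nonzero at the initial point. By uniqueness of solutions, it is nonzero along the entire trajectory.

**Theorem 2** *For almost all $\alpha\in B$, the coordinate $t$ of $\phi(\alpha,s)$ tends to $1$ as $s\uparrow\tau(\alpha)$, and $C_\alpha$ is a connected component of $M_\alpha$.*

**Proof** Since $\dot t=1$ whenever $t=0$, a trajectory meets $t=0$ only once. Thus $t$ has the same sign as $s$, and no trajectory is periodic. Together with (7), this shows that $\phi$ is injective and that $C_\alpha\subset M_\alpha$.

Differentiating (7) and using $\partial_s\phi=F$, we get

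$$\begin{pmatrix}\Phi'\\ F^T\end{pmatrix}\begin{pmatrix}\partial_\alpha\phi&\partial_s\phi\end{pmatrix}=\begin{pmatrix}I&0\\ *&\|F\|^2\end{pmatrix}.$$

By (6), the first factor has determinant $\|F\|^2\ne0$. Hence $\det\phi'=1$, and by (F2) $\phi$ is a volume-preserving diffeomorphism onto an open set. It carries $\{(\alpha,s):\alpha\in B,\ 0<s<\tau(\alpha)\}$ into the bounded set $\bigcup_{\alpha\in B}M_\alpha$. Therefore

$$\int_B\tau(\alpha)\,d\alpha<\infty, \tag{8}$$

and $\tau(\alpha)$ is finite for almost all $\alpha$. For such $\alpha$, (F1) shows that the trajectory eventually stays outside each compact set $M_\alpha\cap\{t\le c\}$ with $c<1$. This means that $t\to1$.

The set $C_\alpha$ is connected, and it is closed in $M_\alpha$ because $t\to1$. It is open in $M_\alpha$ because it is the intersection of $M_\alpha$ with the open image of $\phi$. So it is a component. ∎

## 6 Convergence and the primary path

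Theorems 1 and 2 already give, for almost all $\alpha\in B$, a unique path whose limit points at $t=1$ are all non-trivial solutions of (1). To obtain a single endpoint, we use the fact that $\Phi$ is rational.

**Theorem 3** *Fix a real rational function $f$ of $(w,t)$. For almost all $\alpha\in B$ the following holds: if $f$ is defined and bounded on $C_\alpha$, then $f(\phi(\alpha,s))$ converges as $s\uparrow\tau(\alpha)$.*

**Proof** The $n+2$ rational functions $\Phi_1,\dots,\Phi_n,t,f$ of $n+1$ variables satisfy an identity

$$Q(\Phi,t,f)=0$$

for some nonzero real polynomial $Q$. Indeed, there are $(N+1)^{n+2}$ monomials in these functions with all exponents at most $N$. After clearing a common denominator, they become polynomials of degree $O(N)$ in $n+1$ variables. These lie in a space of dimension $O(N^{n+1})$, so they are linearly dependent for large $N$.

After dividing $Q$ by a power of $1-t$, we may assume that $Q(\cdot,1,\cdot)\not\equiv0$. A nonzero polynomial vanishes only on a null set, so for almost all $\alpha$ the univariate polynomial $Q(\alpha,1,\cdot)$ is nonzero. Take such an $\alpha$ for which Theorem 2 also holds. By (7), every limit point of $f(\phi(\alpha,s))$ as $s\uparrow\tau(\alpha)$ is one of the finitely many roots of $Q(\alpha,1,\cdot)$. By boundedness and the intermediate value theorem, these limit points form a nonempty interval. Hence there is exactly one. ∎

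We can now prove the main theorem.

**Theorem 4** *(cf. Dang, Ye and Zhu [5, Theorem 6]) Under Assumption 1, for almost all $\alpha$ with $\|\alpha\|_\infty<1/2$, there is exactly one primary path in $H_\alpha^{-1}$. It starts at $(0,e,e,0)$, satisfies $u,y,p>0$ and $0<t<1$ between its endpoints, and converges at $t=1$ to a non-trivial solution of (1). Moreover, it has finite length, and its arc-length parametrization is continuously differentiable up to both endpoints.*

**Proof** Consider the curve $\Psi(\phi(\alpha,s))$, $0\le s<\tau(\alpha)$. By Theorem 1 it lies in $H_\alpha^{-1}$ and starts at $(0,e,e,0)$. For $s>0$ we have $0<t<1$, so $u,y,p>0$ by the definition of $\Psi$. Its velocity $\Psi'F$ never vanishes, since the smooth inverse (4) carries the curve back to one with velocity $F\ne0$.

*Endpoint.* The squared coordinates of the unit tangent,

$$\frac{(\Psi'F)_k^2}{\|\Psi'F\|^2},\qquad k=1,\dots,3n+1,$$

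are rational functions of $(w,t)$ that do not depend on $\alpha$. They are defined and bounded on every $C_\alpha$. Fix $\alpha\in B$ outside the null set of Theorem 2 and the $3n+1$ null sets that Theorem 3 gives for these functions. A continuous real function on an interval converges at an end of the interval if its square does. So the unit tangent converges to a unit vector $\theta$.

Let $\gamma:[0,L)\to H_\alpha^{-1}$ be the curve parametrized by arc length, so that $\gamma'\to\theta$. If $L$ were infinite, then $\theta^T\gamma$ would tend to infinity, contrary to Theorem 1(b). Hence $L<\infty$, and $\gamma$ extends to a continuously differentiable map on $[0,L]$. By Theorem 2, $t=1$ at $\gamma(L)$. By continuity, this point solves (1) and satisfies $e^Tp\ge2n/3$, so it is non-trivial.

*Uniqueness.* By Theorems 1 and 2, $\gamma$ is a homeomorphism from $[0,L)$ onto the component of $(0,e,e,0)$ in $H_\alpha^{-1}$. Any continuous curve in $H_\alpha^{-1}$ that starts at $t=0$ therefore has image $\gamma(J)$ for an interval $J\subset[0,L)$ containing $0$. If $t$ tends to $1$ along that curve, then $J=[0,L)$. ∎

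The proof does not require $t$ to increase along the path, so the turning points observed in the computations of [5] need no special treatment. They are points at which the last coordinate of $F$ vanishes while $F$ itself does not. The lifetime in (8) is measured in flow time rather than arc length, and we claim no bound on the running time of a path-following algorithm.

## References

[1] K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22 (1954) 265–290.

[2] I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, version of November 2026.

[3] S.-N. Chow, J. Mallet-Paret and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Mathematics of Computation*, 32 (1978) 887–899.

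[4] B. Codenotti, A. Saberi, K. Varadarajan and Y. Ye. Leontief economies encode nonzero sum two-player games. SODA 2006.

[5] C. Dang, Y. Ye and Z. Zhu. An interior-point path-following algorithm for computing a Leontief economy equilibrium. Manuscript, March 8, 2008. Journal version: *Computational Optimization and Applications*, 50 (2011) 223–236. Theorem numbers and comments here refer to the manuscript.

[6] G. Debreu. Economies with a finite set of equilibria. *Econometrica*, 38 (1970) 387–392.

[7] C. B. Garcia and W. I. Zangwill. *Pathways to Solutions, Fixed Points, and Equilibria*. Prentice-Hall, Englewood Cliffs, NJ, 1981.

[8] M. Halická, E. de Klerk and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization*, 12 (2002) 1090–1099.

[9] P. Hartman. *Ordinary Differential Equations*. Wiley, New York, 1964.

[10] M. W. Hirsch. A proof of the nonretractibility of a cell onto its boundary. *Proceedings of the American Mathematical Society*, 14 (1963) 364–365.

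[11] R. B. Kellogg, T. Y. Li and J. Yorke. A constructive proof of the Brouwer fixed-point theorem and computational results. *SIAM Journal on Numerical Analysis*, 13 (1976) 473–483.

[12] J. D. Meiss. Average exit time for volume-preserving maps. *Chaos*, 7 (1997) 139–147.

[13] M. Spivak. *Calculus on Manifolds*. Benjamin, New York, 1965.

[14] H. Sun. A path-following framework on fiber bundle for variational inequalities. arXiv:2606.00778, 2026.

[15] Y. Ye. Exchange market equilibria with Leontief's utility: freedom of pricing leads to rationality. *Theoretical Computer Science*, 378 (2007) 134–142.
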